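# A Short Proof of Geometric Ergodicity for the Block Gibbs Sampler in Linear Mixed Models with Proper Normal and Gamma Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Román and Hobert (2015) proved that the block Gibbs sampler for the general linear mixed model with proper normal and gamma priors is geometrically ergodic, provided that the fixed-effects design has full column rank and the gamma shape parameters satisfy two inequalities. This article gives a short proof that needs none of these three conditions. It uses two brief lemmas on weighted least squares, the log-convexity of the gamma function, and Harris's ergodic theorem.

*AMS subject classifications.* Primary 65C05; secondary 62F15

*Key words and phrases.* Geometric drift condition; Log-convexity; Markov chain Monte Carlo; Minorization; Weighted least squares

## 1 Introduction

Under conditionally conjugate priors, the posterior distribution of a linear mixed model can be sampled by alternating a normal draw with a set of gamma draws. Our purpose is to give an elementary explanation of why this algorithm converges at a geometric rate when the priors are proper.

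The model for the $N\times 1$ response is

$$Y\mid\beta,u,\lambda\sim \mathrm N_N\Big(X\beta+\sum_{i=1}^r Z_iu_i,\ \lambda_0^{-1}I\Big), \tag{1}$$

where the designs $X$ ($N\times p$) and $Z_i$ ($N\times q_i$) are fixed, $u=(u_1^T\cdots u_r^T)^T$ and $\lambda=(\lambda_0\ \lambda_1\cdots\lambda_r)^T$. Conditionally on $\lambda$, the vectors $\beta,u_1,\dots,u_r$ are independent, with

$$\beta\mid\lambda\sim \mathrm N_p(\mu_\beta,\Sigma_\beta)\quad\text{and}\quad u_i\mid\lambda\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I). \tag{2}$$

The precisions have independent priors

$$\lambda_i\sim\text{Gamma}(a_i,b_i),\qquad i=0,1,\dots,r, \tag{3}$$

where $b_i$ is a rate. We assume throughout that the prior is *proper*, meaning that $\Sigma_\beta$ is positive definite and all the $a_i$ and $b_i$ are positive. The error precision, often written $\lambda_e$, carries the index $0$ because it will be treated exactly like the others. For the same reason we put $q_0=N$.

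Write $\theta=(\beta^T\ u^T)^T$, $Z=(Z_1\cdots Z_r)$, $W=(X\ Z)$ and $q=q_1+\dots+q_r$, and let $y$ be the observed response. The likelihood is at most $\lambda_0^{N/2}$, which has a finite prior mean, so the posterior distribution $\Pi$ is well defined. We denote its density by $\pi(\lambda,\theta)$, leaving $y$ implicit.

The block Gibbs sampler moves from $(\lambda',\theta')$ by drawing $\lambda\sim\pi(\cdot\mid\theta')$ and then $\theta\sim\pi(\cdot\mid\lambda)$. Its transition kernel $P$, on $\mathsf X=(0,\infty)^{r+1}\times\mathbb R^{p+q}$, leaves $\Pi$ invariant. The chain is *geometrically ergodic* if there are a finite function $M$ and a constant $\gamma<1$ such that

$$\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le M(x)\gamma^n\qquad\text{for all }x\in\mathsf X\text{ and }n\ge1 .$$

Here is the main result.

**Proposition 1.** *Under the model (1)–(3) with a proper prior, the block Gibbs Markov chain is geometrically ergodic, whatever the designs $X,Z_1,\dots,Z_r$ and the data $y$.*

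The rate $\gamma$ may depend on the designs, the data and the hyper-parameters. The main theorem of Román and Hobert (2015, Proposition 1) is a special case.

**Corollary 1** (Román and Hobert). *Under a proper prior, the block Gibbs Markov chain is geometrically ergodic if*

1. *$X$ has full column rank,*
2. *$a_0>\frac12(\mathrm{rank}(Z)-N+2)$, and*
3. *$\min_{1\le i\le r}\{a_i+q_i/2\}>\frac12(q-\mathrm{rank}(Z))+1$.*

Results of this kind matter because they yield a central limit theorem, and hence a basis for Monte Carlo standard errors, for every function with a posterior moment of order greater than two (see Jones, 2004). We next place the proof among its predecessors.

Hobert and Geyer (1998) treated the one-way model, and Johnson and Jones (2010) studied a single random factor with $X^TZ=0$. Abrahamsen and Hobert (2017) removed the first condition of Corollary 1, and they also recorded the alternative sufficient condition $\min_i a_i>1$. The closest work is that of de la Cruz and Humeniy (2026a,b,c) on heavy-tailed mixed models. Specialized to the normal case, their results keep the second condition and weaken the third. To our knowledge, it has not been shown before that all three can be dropped.

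The proofs of Román and Hobert (2015), Abrahamsen and Hobert (2017) and de la Cruz and Humeniy (2026a,b) share a plan. They express $\mathrm{Var}(u\mid\lambda)$ through a Schur complement and bound it by matrix inequalities that separate the row space of $Z$ from its null space. They control $E(\theta\mid\lambda)$ by quoting a further matrix result. Finally, they use the Feller property and the compactness of level sets to analyze a marginal chain, and transfer the conclusion to the full chain. In the proof below, the matrix inequalities are replaced by the fact that an orthogonal projection is dominated by the identity. The mean is bounded directly in a few lines, and an explicit minorization of the full chain replaces the topological argument. The resulting drift inequality holds for each variance component separately.

Several ingredients are borrowed. De la Cruz and Humeniy (2026a, Lemma 4) wrote $E(\theta\mid\lambda)$ as a weighted least squares solution and bounded it by the theorem of Stewart (1989) on scaled projections. Our Lemma 1 is that bound, and its proof follows Stewart's sign argument. Drift functions with fractional powers appear in Román and Hobert (2012) and Abrahamsen and Hobert (2017), and the former paper also exploits a monotonicity property of gamma ratios. De la Cruz and Humeniy (2026c) combine the ratio in (6) below with a variance bound like the one in our Lemma 2, in order to control the latent weights of Student-$t$ errors. Our contribution is to apply this mechanism to the precision parameters themselves, which makes the analysis of $Z$ unnecessary.

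Section 2 writes the two conditional distributions in least squares form, and Section 3 establishes the drift condition. Section 4, which is not needed for Proposition 1, covers finite mixtures of priors. Two short appendices complete the proof. The only substantial result that we quote is Harris's theorem for general Markov chains, which is stated in Appendix A.

## 2 The Gibbs Sampler

Stack the residuals from (1) and (2) into the single vector

$$e(\theta)=A\theta-c,\qquad A=\begin{pmatrix}X&Z\\0&I_q\\ \Sigma_\beta^{-1/2}&0\end{pmatrix},\qquad c=\begin{pmatrix}y\\0\\ \Sigma_\beta^{-1/2}\mu_\beta\end{pmatrix}.$$

Its first $r+1$ blocks are $e_0(\theta)=W\theta-y$ and $e_i(\theta)=u_i$ for $i=1,\dots,r$, so $e_i(\theta)$ has dimension $q_i$ for every $i=0,\dots,r$. The last two block rows of $A$ show that it has full column rank. With the diagonal weight matrix

$$D_\lambda=\lambda_0I_{q_0}\oplus\lambda_1I_{q_1}\oplus\dots\oplus\lambda_rI_{q_r}\oplus I_p ,$$

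the posterior density is

$$\pi(\lambda,\theta)\propto\exp\Big\{-\tfrac12\,e(\theta)^TD_\lambda\,e(\theta)\Big\}\prod_{i=0}^r\lambda_i^{a_i+q_i/2-1}\exp(-b_i\lambda_i).$$

Both conditionals can be read off. Given $\theta$, the precisions are independent and

$$\lambda_i\mid\theta\sim\text{Gamma}\Big(a_i+\frac{q_i}2,\ b_i+\frac{\|e_i(\theta)\|^2}2\Big). \tag{4}$$

Given $\lambda$, the vector $\theta$ is normal and centered at the weighted least squares solution $m_\lambda$:

$$\theta\mid\lambda\sim\mathrm N\big(m_\lambda,\ (A^TD_\lambda A)^{-1}\big),\qquad\text{where}\quad A^TD_\lambda\,e(m_\lambda)=0. \tag{5}$$

The kernel $P$ has density $k(\lambda,\theta\mid\lambda',\theta')=\pi(\theta\mid\lambda)\,\pi(\lambda\mid\theta')$.

## 3 Geometric Ergodicity

Fix any $s\in(0,\frac12]$ with $s<\min_i a_i$, and take as drift function

$$v(\theta)=\sum_{i=0}^r\|e_i(\theta)\|^{2s}=\|y-W\theta\|^{2s}+\sum_{i=1}^r\|u_i\|^{2s}.$$

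**Proposition 2.** *Under a proper prior, there are constants $\rho\in(0,1)$ and $L<\infty$ such that one step of the sampler satisfies*

$$E\big(v(\theta)\mid\theta'\big)\le\rho\,v(\theta')+L\qquad\text{for all }\theta'\in\mathbb R^{p+q}.$$

*One may take $\rho=\max_{0\le i\le r}\rho_i$, where*

$$\rho_i=\frac{\Gamma(q_i/2+s)\,\Gamma(q_i/2+a_i-s)}{\Gamma(q_i/2)\,\Gamma(q_i/2+a_i)}. \tag{6}$$

Appendix A deduces Proposition 1 from this inequality.

The idea of the proof is as follows. Up to bounded additive terms, the gamma draw divides $\|e_i\|^2$ by a $\chi^2_{q_i+2a_i}$ variable to produce $\lambda_i^{-1}$. The normal draw then multiplies $\lambda_i^{-1}$ by at most a $\chi^2_{q_i}$ variable to produce the new $\|e_i\|^2$. Because the divisor has more degrees of freedom, a small power of $\|e_i\|$ contracts on average.

Two lemmas, proved in Appendix B, give the required control of the normal draw. The first bounds its center.

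**Lemma 1.** *The constant $K=\sup_\lambda\|e(m_\lambda)\|$ is finite.*

The second adds the fluctuations about the center. Let

$$g_i=E\big[(\chi^2_{q_i})^s\big]=\frac{2^s\,\Gamma(q_i/2+s)}{\Gamma(q_i/2)}.$$

**Lemma 2.** *For every $\lambda$ and every $i=0,\dots,r$,*

$$E\big(\|e_i(\theta)\|^{2s}\mid\lambda\big)\le K^{2s}+g_i\lambda_i^{-s}.$$

*Proof of Proposition 2.* By (4) and the formula for the moments of a gamma distribution,

$$g_i\,E(\lambda_i^{-s}\mid\theta')=g_i\,\frac{\Gamma(q_i/2+a_i-s)}{\Gamma(q_i/2+a_i)}\Big(b_i+\frac{\|e_i(\theta')\|^2}{2}\Big)^s=\rho_i\big(2b_i+\|e_i(\theta')\|^2\big)^s. \tag{7}$$

Since $0<s<a_i$, the two arguments in the numerator of (6) lie strictly between the two in the denominator, and both pairs have the same sum. The function $\log\Gamma$ is strictly convex, so $\rho_i<1$. Lemma 2, equation (7) and the subadditivity of $t\mapsto t^s$ now give

$$E\big(\|e_i(\theta)\|^{2s}\mid\theta'\big)\le K^{2s}+g_iE(\lambda_i^{-s}\mid\theta')\le\rho_i\|e_i(\theta')\|^{2s}+K^{2s}+(2b_i)^s .$$

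Summing over $i$ proves the result, with $L=\sum_{i=0}^r\{K^{2s}+(2b_i)^s\}$. □

**Remark 1.** Formula (6) shows where the earlier conditions come from. A quadratic drift function corresponds to $s=1$. The ratio is then $q_i/(q_i+2a_i-2)$ (when the denominator is positive), which is less than one only if $a_i>1$. To do better with $s=1$, one must reduce the numerator, and this is what the trace inequalities involving $\mathrm{rank}(Z)$ accomplish. Román and Hobert (2012) and Abrahamsen and Hobert (2017) allow $s<1$, but return to second moments through Jensen's inequality. Lemma 2 keeps the exact chi-square moment $g_i$ instead.

## 4 An Extension to Mixture Priors

Suppose now that $\beta$ has a finite mixture of $\mathrm N_p(\mu_\beta^{(j)},\Sigma_\beta^{(j)})$ distributions as its prior, and that each $\lambda_i$ has a finite mixture of $\text{Gamma}(a_{il},b_{il})$ distributions. The independence assumptions are unchanged. Román and Hobert (2015, Proposition 3) treated this model under analogues of the three conditions of Corollary 1, and these can again be omitted.

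**Proposition 3.** *If every $\Sigma_\beta^{(j)}$ is positive definite and all the $a_{il}$ and $b_{il}$ are positive, then the block Gibbs Markov chain for the finite mixture prior is geometrically ergodic.*

*Proof.* Take $s\in(0,\frac12]$ with $s<\min_{i,l}a_{il}$, and define $v$ as before. Expanding the prior shows that $\pi(\theta\mid\lambda)$ is a mixture of normal densities of the form (5), one for each $j$, with weights depending on $\lambda$. The blocks $e_0,\dots,e_r$ do not depend on $j$. Hence Lemma 2 holds with $K$ equal to the largest of the constants belonging to the components.

Similarly, given $\theta'$, the $\lambda_i$ are independent, and each has a mixture of distributions of the form (4), with weights depending on $\theta'$. Let $\rho_{il}<1$ be (6) with $a_{il}$ in place of $a_i$, and put $\rho=\max_{i,l}\rho_{il}$. Applying (7) to each component gives

$$g_iE(\lambda_i^{-s}\mid\theta')\le\rho\,\|e_i(\theta')\|^{2s}+\max_l\,(2b_{il})^s ,$$

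and the drift condition follows as in Section 3.

Finally, on $\{v\le d\}$, each component density of $\lambda_i$ has the lower bound (8) of Appendix A. The minimum of these finitely many bounds is a positive function of $\lambda_i$ that is free of $\theta'$, and it bounds the mixture from below whatever the weights. The argument of Appendix A therefore applies. □

# Appendices

## A How Does Proposition 1 Follow from the Drift Condition?

We use the following form of Harris's theorem. It is Theorem 1.2 of Hairer and Mattingly (2011), applied to indicator functions.

**Harris's theorem.** *Let $P$ be a Markov kernel on a measurable space $\mathsf X$, and let $V:\mathsf X\to[0,\infty)$ be measurable. Suppose that*

1. *$PV\le\rho V+L$ for some $\rho\in(0,1)$ and $L\in[0,\infty)$, and*
2. *there are $d>2L/(1-\rho)$, $\varepsilon\in(0,1)$ and a probability measure $\nu$ such that $P(x,\cdot)\ge\varepsilon\nu(\cdot)$ whenever $V(x)\le d$.*

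*Then $P$ has a unique invariant probability measure $\Pi$, and there are $C<\infty$ and $\gamma\in(0,1)$ such that $\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C(1+V(x))\gamma^n$ for all $x$ and $n$.*

*Proof of Proposition 1.* Take $V(\lambda,\theta)=v(\theta)$. The first hypothesis is Proposition 2.

For the second, fix $d>2L/(1-\rho)$ and suppose that $v(\theta')\le d$. The gamma distribution of $\lambda_i$ given $\theta'$ has shape $\alpha_i=a_i+q_i/2$, and its rate lies between $b_i$ and $B_i=b_i+d^{1/s}/2$. Writing $f_{\mathrm G}$ for the gamma density, we obtain

$$\pi(\lambda_i\mid\theta')\ge\frac{b_i^{\alpha_i}}{\Gamma(\alpha_i)}\lambda_i^{\alpha_i-1}\exp(-B_i\lambda_i)=\Big(\frac{b_i}{B_i}\Big)^{\alpha_i}f_{\mathrm G}(\lambda_i;\alpha_i,B_i). \tag{8}$$

(Jones and Hobert (2004) use a sharper bound of this type for the one-way model.) Thus, with $\varepsilon=\prod_{i=0}^r(b_i/B_i)^{\alpha_i}\in(0,1)$,

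$$k(\lambda,\theta\mid\lambda',\theta')\ge\varepsilon\,\pi(\theta\mid\lambda)\prod_{i=0}^rf_{\mathrm G}(\lambda_i;\alpha_i,B_i).$$

The right side is $\varepsilon$ times a probability density that does not involve $(\lambda',\theta')$, so the second hypothesis holds. The posterior is invariant for $P$, so it is the measure $\Pi$ of the theorem. □

Since the convergence holds from every starting point, the chain is also irreducible, aperiodic and positive Harris recurrent (Tierney, 1994, Section 3).

## B Preliminary Results

### B.1 Proof of Lemma 1

Suppose to the contrary that $z_n=e(m_{\lambda^{(n)}})$ satisfies $\|z_n\|\to\infty$ for some sequence $\lambda^{(n)}$. After passing to a subsequence, $z_n/\|z_n\|$ converges to a unit vector $w$. The vectors $(z_n+c)/\|z_n\|$ lie in the column space of $A$ and also converge to $w$, so $w$ lies in that space. The normal equations in (5) therefore give

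$$w^TD_{\lambda^{(n)}}z_n=0\qquad\text{for every }n.$$

For large $n$, however, each non-zero coordinate of $w$ has the same sign as the corresponding coordinate of $z_n$. As $D_{\lambda^{(n)}}$ is diagonal with positive entries, this makes $w^TD_{\lambda^{(n)}}z_n>0$, a contradiction. □

### B.2 Proof of Lemma 2

Write $D=D_\lambda$. The matrix $H=D^{1/2}A(A^TDA)^{-1}A^TD^{1/2}$ is an orthogonal projection. Hence, in the non-negative definite order,

$$\mathrm{Var}\big(e(\theta)\mid\lambda\big)=A(A^TDA)^{-1}A^T=D^{-1/2}HD^{-1/2}\preceq D^{-1}.$$

In particular, the diagonal block $S_i=\mathrm{Var}(e_i(\theta)\mid\lambda)$ satisfies $S_i\preceq\lambda_i^{-1}I$. Given $\lambda$, the vector $e_i(\theta)$ is distributed as $e_i(m_\lambda)+S_i^{1/2}\xi$, where $\xi\sim\mathrm N_{q_i}(0,I)$. By Lemma 1, and because $2s\le1$,

$$\big\|e_i(m_\lambda)+S_i^{1/2}\xi\big\|^{2s}\le\big(K+\lambda_i^{-1/2}\|\xi\|\big)^{2s}\le K^{2s}+\lambda_i^{-s}\|\xi\|^{2s}.$$

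Since $\|\xi\|^2\sim\chi^2_{q_i}$, taking expectations completes the proof. □
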